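# Tucker Truncation in $H^1$: for $d\ge3$ the Best Polynomial-Time Exponent Is $1/2$, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $L^2$, the truncated higher-order singular value decomposition (HOSVD) of a function of $d$ variables is quasi-optimal with constant $\sqrt d$. Ali and Nouy studied variants of the HOSVD in $H^1$. Their error bounds contain regularity factors and grow exponentially with $d$.

In this work, we determine how far such bounds can be improved for cosine polynomials of degree $N$. An SVD in a space of mixed smoothness $1/2$, followed by a Galerkin projection, is quasi-optimal in $H^1$ with constant $O(d\sqrt N)$. For each fixed $d\ge3$ and $\varepsilon>0$, achieving the constant $N^{1/2-\varepsilon}$ is NP-hard, even if the rank may grow by a small fixed factor. For $d\ge 3$ we also construct examples which show, without any complexity assumption, that error control by the best $H^1$-errors of the individual matricizations must lose a factor of order $\sqrt N$.

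## 1. Introduction

A function $u\in L^2(\Omega)$ on $\Omega=(0,\pi)^d$ defines $d$ compact operators, its matricizations, by separating one variable from the others. We denote their ranks by $\operatorname{rank}_j(u)$ and call the largest the Tucker rank of $u$. Projecting onto the first $r$ left singular functions of each matricization gives the truncated HOSVD $\tilde u_r$, and
$$
\|u-\tilde u_r\|_0^2\le\sum_{j=1}^d\ \inf_{\operatorname{rank}_j(v)\le r}\|u-v\|_0^2,\tag{1.1}
$$
see [6, 9]. Here $\|\cdot\|_0$ is the $L^2$-norm, and $\|\cdot\|_1$ will be the $H^1$-norm. So although best approximation is NP-hard for $d\ge3$ [10], a factor $\sqrt d$ is easy to achieve. This factor is sharp for the HOSVD [7].

The $H^1$-norm is not a tensor product norm, and (1.1) does not carry over. Put
$$
E_r(u):=\inf_{\max_j\operatorname{rank}_j(v)\le r}\|u-v\|_1,\qquad
E_r^j(u):=\inf_{\operatorname{rank}_j(v)\le r}\|u-v\|_1\le E_r(u).
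$$
Ali and Nouy analyzed the $H^1$-error of the $L^2$-SVD in [1], and that of SVDs in stronger norms in [2]. The constants in [2, Theorem 2.7 and Proposition 3.2] are products of regularity factors and powers of $r$, with a number of factors growing linearly in $d$. We ask what the best possible constant is, for these or any other efficient methods.

As in the experiments of [2], we consider truncated Fourier series. Let $c_k$ be the $L^2(0,\pi)$-normalized multiple of $\cos kx$, and set
$$
X_N:=\operatorname{span}\{c_0,\dots,c_N\},\qquad \mathbf X_N:=X_N^{\otimes d},\qquad\kappa:=\sqrt{1+N^2}.
$$
For fixed $d$, [2, Theorem 2.7] gives the quasi-optimality constant $O((rN^2)^{d-1})$ on $\mathbf X_N$. Combining (1.1) with the inverse inequality gives $d\kappa$. We prove the following bound.

**Theorem 1.1.** *Let $d\ge2$, $r\ge1$ and $u\in\mathbf X_N$. Then $d$ SVDs and one Galerkin projection yield $u_r\in \mathbf X_N$ of Tucker rank at most $r$ with*
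$$
\|u-u_r\|_1\le\sqrt5\,d\,\sqrt\kappa\,\max_jE_r^j(u)\le\sqrt5\,d\,\sqrt\kappa\,E_r(u).
$$

Our main result is a lower bound with the same exponent. In statements on complexity, $d$ is fixed and $u\in\mathbf X_N$ is given by the full array of its $(N+1)^d$ coefficients, which are rational.

**Theorem 1.2.** *There is an absolute constant $\delta>0$ with the following property. Fix $d\ge3$ and $0<\varepsilon<1/2$. Given $N$, $r\le N^\varepsilon$ and $u\in\mathbf X_N$, it is NP-hard to distinguish*
$$
E_r(u)\le1\qquad\text{from}\qquad E_{\lfloor(1+\delta)r\rfloor}(u)\ge N^{1/2-\varepsilon}.
$$

Hence, for $d\ge3$ and unless P = NP, no polynomial-time truncation is quasi-optimal with constant $Cr^CN^\theta$ for fixed $C$ and $\theta<1/2$. The first inequality of Theorem 1.1 is sharp in $N$ unconditionally, even if the rank is almost doubled.

**Theorem 1.3.** *Let $d\ge3$, let $s\ge1$ be an integer, and put $r=s^2+2s$ and $R=2s^2+s$. There is $c(s)>0$ such that, for every sufficiently large square $N$, some $u\in\mathbf X_N$ satisfies*
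$$
\max_jE_r^j(u)\le1,\qquad E_R(u)\ge c(s)\sqrt N .
$$

Earlier approaches change the notion of rank. Bachmayr and Dahmen [4] truncate rescaled coefficients and undo the scaling by exponential sums, which increases the rank, see also [2, Section 3.2]. Woodruff and Yasuda [14] use a similar rescaling for weighted matrix approximation. Gillis and Glineur [8] proved that weighted matrix approximation is NP-hard when the weights are part of the input. Here the weights are fixed by the Laplacian. Our reduction uses a penalty term, as does theirs. It also passes from subspaces to vertex covers, an idea used for slice rank in [5].

Section 2 contains the proof of Theorem 1.1 and a version of [2, Proposition 3.2] without regularity factors. Section 3 derives both lower bounds from one construction. Section 4 shows that the exponent drops when the rank is doubled, and also for $d=2$ if a factor $\sqrt r$ is allowed. Section 5 lists the remaining questions.

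## 2. SVD in Spaces of Mixed Smoothness

We write $w_{\boldsymbol k}$ for the cosine coefficients of $w\in H^1(\Omega)$ and set $a_k:=\sqrt{1+k^2}$. Then
$$
\|w\|_1^2=\sum_{\boldsymbol k}(1+|\boldsymbol k|^2)w_{\boldsymbol k}^2,\qquad
\max_ia_{k_i}^2\le1+|\boldsymbol k|^2\le\sum_ia_{k_i}^2.\tag{2.1}
$$
Deleting all coefficients outside a product set of frequencies is an $H^1$-orthogonal projection that increases no $\operatorname{rank}_j$. In particular, for $u\in\mathbf X_N$ the infima defining $E_r(u)$ and $E_r^j(u)$ may be taken over $\mathbf X_N$.

### 2.1. Galerkin Projections

The exponential factors in [2] come from composing projections that are optimal for one partial derivative and unstable for the others. We avoid this by approximating for each derivative separately and then gluing the results.

Let $V$ be a Hilbert space continuously embedded in $L^2(0,\pi)$. Let $\mathbf V_{ij}$ be the Hilbert tensor product with the factor $V$ in positions $i$ and $j$ and $L^2(0,\pi)$ elsewhere. Write $\mathbf V_i:=\mathbf V_{ii}$, denote its canonical norm by $[\cdot]_i$, and put $[w]^2:=\sum_i[w]_i^2$.

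Let $U_1,\dots,U_d\subset V$ be finite dimensional and $\mathbf U:=\bigotimes_jU_j$. We denote by $P_j$ the $V$-orthogonal and by $Q_j$ the $L^2$-orthogonal projection onto $U_j$, both acting in the $j$-th variable.

**Lemma 2.1.** *Let $d\ge1$ and $u\in\mathbf V_{ij}$ for all $i,j$. Then there is $v\in\mathbf U$ with*
$$
[u-v]^2\le5\sum_{j=1}^d[u-P_ju]^2.
$$

*Proof.* Put $e_{ij}:=[u-P_ju]_i$.

**I.** The orthogonal projection of $\mathbf V_i$ onto $\mathbf U$ is $\Pi_i:=P_i\prod_{j\ne i}Q_j$, a product of commuting orthogonal projections. For $v_i:=\Pi_iu$ we therefore have
$$
[u-v_i]_i^2\le[u-P_iu]_i^2+\sum_{j\ne i}[u-Q_ju]_i^2\le\sum_je_{ij}^2.\tag{2.2}
$$
The second inequality holds because $P_ju$ lies in the range of $Q_j$.

**II.** For $i\ne j$, set $v_{ij}:=P_iP_j\prod_{l\ne i,j}Q_lu\in\mathbf U$. These operators are bounded and commute on $\mathbf V_{ij}$, so $v_{ij}=v_{ji}$. Since $Q_jP_j=P_j$, we have $v_i-v_{ij}=\Pi_i(u-P_ju)$. Hence
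$$
[v_i-v_{ij}]_i\le e_{ij}.\tag{2.3}
$$

**III.** In each $U_j$ choose a basis that is $L^2$-orthonormal and $V$-orthogonal. In the product basis of $\mathbf U$, all $d$ norms are diagonal:
$$
[w]_i^2=\sum_\nu\lambda_i(\nu)w_\nu^2 .
$$
Assign each index $\nu$ to one $j$ for which $\lambda_j(\nu)$ is largest. Let $\chi_j$ be the coordinate projection onto the indices assigned to $j$. Then $[\chi_jw]_i\le\min\{[w]_i,[w]_j\}$ for $w\in\mathbf U$. By (2.3), for $i\neq j$,
$$
[\chi_j(v_j-v_i)]_i\le[v_j-v_{ij}]_j+[v_{ij}-v_i]_i\le e_{ji}+e_{ij}.
$$

Define $v:=\sum_j\chi_jv_j$. Then $v-v_i=\sum_{j\ne i}\chi_j(v_j-v_i)$. In $\mathbf V_i$, the terms of this sum are orthogonal to each other and to $u-v_i$. With (2.2) we obtain
$$
[u-v]_i^2\le\sum_je_{ij}^2+\sum_{j\ne i}(e_{ij}+e_{ji})^2 .
$$
The sum over $i$ is at most $5\sum_{i,j}e_{ij}^2$. ∎

### 2.2. Smoothness of Order One

We first apply the lemma to the subspaces of [2, Section 3.1].

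**Proposition 2.2.** *Let $d\geq 2$, $u\in H^1(\Omega)$ and $\partial_i\partial_ju\in L^2(\Omega)$ for all $i\ne j$. Let $\sigma_k^j$ be the singular values of the $j$-th matricization of $u$ in $H^1(0,\pi)\otimes H^1((0,\pi)^{d-1})$. Let $U_j$ be the span of its first $r$ left singular functions. Then*
$$
\min_{v\in\mathbf U}\|u-v\|_1^2\le5d\sum_{j=1}^d\sum_{k>r}(\sigma_k^j)^2.
$$

*Proof.* Use Lemma 2.1 with $V=H^1(0,\pi)$, for which $\|w\|_1^2\le[w]^2\le d\|w\|_1^2$. The canonical norm of the $j$-th mixed space dominates $\|\cdot\|_1$. Its square at $u-P_ju$ equals $\sum_{k>r}(\sigma_k^j)^2$. ∎

The estimate [2, Proposition 3.2] concerns $P_1\cdots P_du$. Replacing this function by the Galerkin projection onto the same space removes the factor $r^{(d-2)/2}$, the regularity factors, the boundary conditions and the assumption $u\in H^3(\Omega)$. A Galerkin projection onto singular functions appears in [2, Section 4] as a numerical benchmark.

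### 2.3. Smoothness of Order One Half

For quasi-optimality we need a mixed norm that is dominated by $\|\cdot\|_1$. On $\mathbf X_N$ define
$$
\|w\|_{1/2,j}^2:=\sum_{\boldsymbol k}a_{k_j}\,y_j(\boldsymbol k)\,w_{\boldsymbol k}^2,\qquad y_j(\boldsymbol k):=\max_{i\ne j}a_{k_i}.
$$
This is a canonical tensor norm of type $H^{1/2}\otimes H^{1/2}$. Its first factor is $V=X_N$ with $\|f\|_V^2=\sum_ka_kf_k^2$.

*Proof of Theorem 1.1.* Let $U_j$ be the span of the first $r$ left singular functions of $u$ for $\|\cdot\|_{1/2,j}$. Let $u_r$ be the $H^1$-orthogonal projection of $u$ onto $\mathbf U$. By (2.1), $\|\cdot\|_{1/2,j}\le\|\cdot\|_1$. The optimality of the truncated SVD thus gives
$$
\tau_j:=\|u-P_ju\|_{1/2,j}\le E_r^j(u).
$$
For our choice of $V$ we have $[w]^2=\sum_{\boldsymbol k}(\sum_ia_{k_i})w_{\boldsymbol k}^2$. Since $1\le a_k\le\kappa$,
$$
\|w\|_1^2\le\kappa[w]^2,\qquad[w]^2\le d\|w\|_{1/2,j}^2 .
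$$
Lemma 2.1 now yields
$$
\|u-u_r\|_1^2\le5d\kappa\sum_{j=1}^d\tau_j^2\le5d^2\kappa\max_jE_r^j(u)^2.\tag{2.4}
$$
∎

For rational input the method runs in polynomial time, at the cost of a factor $2$ in the bound. If the Tucker rank of $u$ is at most $r$, we return $u$. Otherwise some matricization has a non-zero $(r+1)$-st singular value, so $\max_jE^j_r(u)\ge2^{-p}$ with $p$ polynomial in the input length. The first inequality in (2.4) holds for arbitrary subspaces. It therefore suffices to compute rational subspaces with $\tau_j$ within $2^{-p}$ of its optimal value, and then to solve the Galerkin system exactly.

For $d\ge3$, equivalence of $\|\cdot\|_1$ with a single product weight cannot give Theorem 1.1. If $\omega(\boldsymbol k)=\prod_j\omega_j(k_j)$, then
$$
\omega(N,0,\dots,0)\cdots\omega(0,\dots,0,N)=\omega(0,\dots,0)^{d-1}\,\omega(N,\dots,N).
$$
So $\omega\le\sqrt{1+|\boldsymbol k|^2}\le C\omega$ forces $(\kappa/C)^d\le\sqrt d\,\kappa$, that is, $C\gtrsim N^{1-1/d}$.

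## 3. Lower Bounds in $H^1$

It suffices to treat $d=3$. For $d>3$ we multiply by $c_0$ in the additional variables. By the remark after (2.1), this changes neither $E_r$ nor $E_r^j$ for $j\le3$. Moreover, $E_r^j=0$ for $j>3$.

### 3.1. Functions with Two Scales

Let $n,q\ge1$, $m:=n+q$ and $M\ge2m$ be integers, and let $N:=M^2$. For $1\le\mu\le n$ and $1\le p\le q$ put
$$
f_\mu:=c_\mu,\qquad\ell_p:=c_{n+p},\qquad h_\mu:=c_{N+1-\mu},\qquad g_\mu:=f_\mu+M^{-1}h_\mu .
$$
The functions $f_\mu$ and $\ell_p$ have frequencies at most $m$. The $h_\mu$ have frequencies in $[N/2,N]$, and $N/2>m$. Let $Y$ be the span of all these functions, and let $G\subset Y$ be the span of the $g_\mu$ and $\ell_p$. Then $\dim Y=m+n$ and $\dim G=m$.

Suppose that for each $p$ we are given a matrix $W_p\in\mathbb R^{n\times n}$ of Frobenius norm at most $1$ and two distinct variables $i(p),j(p)\in\{1,2,3\}$. Let $l(p)$ be the third variable. We define
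$$
u:=8M^3\,t+w,\qquad t:=\sum_\mu g_\mu^{\otimes3}+\sum_p\ell_p^{\otimes3},\tag{3.1}
$$
$$
w:=M^{-1}\sum_{p,\mu,\nu}(W_p)_{\mu\nu}\,h_\mu(x_{i(p)})\,f_\nu(x_{j(p)})\,\ell_p(x_{l(p)}).
$$
When $p$ is fixed, we write tensor factors in the order $i(p),j(p),l(p)$.

The penalty $8M^3t$ forces each factor space of a good approximation to almost contain $G$. A term $M^{-1}h_\mu\otimes f_\nu\otimes\ell_p$ has $H^1$-norm of order $M$. It can be approximated with an error independent of $M$ by enlarging either its first or its second factor space. The next lemma shows that one of the two must be enlarged.

**Lemma 3.1.** *Let $u$ be given by (3.1).*

*(i) Let $S_1,S_2,S_3\subset\{1,\dots,n\}$ be such that $(W_p)_{\mu\nu}\ne0$ implies $\mu\in S_{i(p)}$ or $\nu\in S_{j(p)}$. Then there is $v$ with $\operatorname{rank}_j(v)\le m+\#S_j$ for all $j$ and $\|u-v\|_1\le2m^2$.*

*(ii) Let $v$ have Tucker rank at most $R$, and let $\|u-v\|_1\le M$. Then there are subspaces $Z_1,Z_2,Z_3\subset\mathbb R^n$ of dimension at least $m+n-R$ such that*
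$$
|\alpha^TW_p\beta|\le\frac{5\|u-v\|_1+1}{M}
$$
*for all $p$ and all unit vectors $\alpha\in Z_{i(p)}$, $\beta\in Z_{j(p)}$.*

*Proof.* (i) Let $U_j:=G+\operatorname{span}\{h_\mu:\mu\in S_j\}$. This space also contains $f_\mu$ for $\mu\in S_j$. We obtain $v\in U_1\otimes U_2\otimes U_3$ from $u$ by changing each non-zero term of $w$ as follows.

If $\mu\in S_{i(p)}$, replace $M^{-1}h_\mu\otimes f_\nu\otimes\ell_p$ by $M^{-1}h_\mu\otimes g_\nu\otimes\ell_p$. The difference is $N^{-1}h_\mu\otimes h_\nu\otimes\ell_p$, of $H^1$-norm at most $2$.

Otherwise $\nu\in S_{j(p)}$, and we replace it by $g_\mu\otimes f_\nu\otimes\ell_p$. The difference is $f_\mu\otimes f_\nu\otimes\ell_p$, of $H^1$-norm at most $2m$.

The differences are multiples of distinct cosine products. Thus $\|u-v\|_1^2\le4m^2q\le4m^4$.

(ii) Orthogonality refers to $L^2$ in this part. By the remark after (2.1), we may assume $v\in U_1\otimes U_2\otimes U_3$ with $U_j\subset Y$ and $\dim U_j\le R$.

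**I.** For $\alpha\in\mathbb R^n$, write $f_\alpha:=\sum_\mu\alpha_\mu f_\mu$ and $h_\alpha:=\sum_\mu\alpha_\mu h_\mu$. The functions $h_\alpha-M^{-1}f_\alpha$ form the orthogonal complement of $G$ in $Y$. Hence every $\zeta\in Y$ has a unique representation
$$
\zeta=h_\alpha-M^{-1}f_\alpha+z,\qquad z\in G.
$$
Suppose $\zeta\perp U_j$, and integrate against $\zeta$ in the $j$-th variable. This annihilates $v$ and maps $t$ to
$$
\sum_\mu\langle z,g_\mu\rangle_0\,g_\mu^{\otimes2}+\sum_p\langle z,\ell_p\rangle_0\,\ell_p^{\otimes2}.
$$
The $g_\mu$ and $\ell_p$ are an orthogonal basis of $G$ with norms at least $1$, so this function has $L^2$-norm at least $\|z\|_0$. Since $\|w\|_0\le1$, we get
$$
8M^3\|z\|_0\le\|u-v-w\|_0\|\zeta\|_0\le2M\big(2|\alpha|+\|z\|_0\big),
$$
and therefore
$$
\|z\|_0\le|\alpha|/N.\tag{3.2}
$$
In particular, the linear map $\zeta\mapsto\alpha$ is injective on the orthogonal complement of $U_j$ in $Y$. Its image $Z_j$ has dimension at least $m+n-R$.

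**II.** Fix $p$ and unit vectors $\alpha\in Z_{i(p)}$, $\beta\in Z_{j(p)}$. Let $\zeta\perp U_{i(p)}$ and $\zeta'\perp U_{j(p)}$ be the corresponding functions, with components $z,z'\in G$. Then
$$
\xi:=(\zeta\otimes f_\beta-f_\alpha\otimes\zeta')\otimes\ell_p
$$
is orthogonal to $v$. The two low-frequency terms $M^{-1}f_\alpha\otimes f_\beta$ cancel, which leaves
$$
\xi=(h_\alpha\otimes f_\beta-f_\alpha\otimes h_\beta)\otimes\ell_p+(z\otimes f_\beta-f_\alpha\otimes z')\otimes\ell_p .\tag{3.3}
$$
The first summand has $L^2$-norm $\sqrt2$ and contains only frequencies $|\boldsymbol k|\ge N/2$. The second has $L^2$-norm at most $2/N$ by (3.2). Hence
$$
|\langle\xi,u\rangle_0|=|\langle\xi,u-v\rangle_0|\le\frac{2\sqrt2+2}{N}\|u-v\|_1\le\frac5N\|u-v\|_1.\tag{3.4}
$$

**III.** Integrating $u$ against $\ell_p$ in the variable $l(p)$ gives
$$
8M^3\ell_p\otimes\ell_p+M^{-1}\sum_{\mu,\nu}(W_p)_{\mu\nu}h_\mu\otimes f_\nu .
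$$
The first term is orthogonal to $\zeta\otimes f_\beta$ and to $f_\alpha\otimes\zeta'$, because $\ell_p\perp f_\alpha,f_\beta$. The second term has $L^2$-norm at most $1/M$. By (3.3),
$$
\big|\langle\xi,u\rangle_0-M^{-1}\alpha^TW_p\beta\big|\le\frac2{NM}.
$$
Together with (3.4) and $N=M^2$, this gives $|\alpha^TW_p\beta|\le5\|u-v\|_1/M+2/M^2$. The claim follows since $M\ge2$. ∎

### 3.2. Error Control by Matricizations

*Proof of Theorem 1.3.* Take $n=s^2$ and $q=2s$, so that $m=r$ and $m+n-R=s$. Let $(i(p),j(p))=(1,2)$ for all $p$.

Consider the tuples $(Z_1,Z_2,W_1,\dots,W_q)$ in which $Z_1,Z_2\subset\mathbb R^n$ have dimension $s$ and every bilinear form $W_p$ vanishes on $Z_1\times Z_2$. They form a vector bundle over a product of two Grassmannians, of total dimension
$$
2s(n-s)+q(n^2-s^2)=qn^2-2s^2<qn^2 .
$$
Its projection to the tuples $(W_1,\dots,W_q)$ has measure zero. Choose a tuple outside this projection, scaled so that all Frobenius norms are at most $1$. By compactness there is $0<\eta\le1$, independent of $M$, with the following property. Any two $s$-dimensional subspaces contain unit vectors $\alpha$ and $\beta$, respectively, with $|\alpha^TW_p\beta|\ge\eta$ for some $p$.

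Lemma 3.1(ii) now gives $E_R(u)\ge(\eta M-1)/5$. Next apply Lemma 3.1(i) with $S_3=\emptyset$, with one of $S_1,S_2$ empty and the other equal to $\{1,\dots,n\}$. The two choices give $E_r^j(u)\le2m^2$ for all $j$. The function $u/(2m^2)$ has the required properties for large $M$. ∎

Consider any canonical tensor norm for the $j$-th matricization that is dominated by $\|\cdot\|_1$. Its singular value tail $(\sum_{k>r}\sigma_k^2)^{1/2}$ is at most $E_r^j(u)$. Theorem 1.3 thus applies simultaneously to the $L^2$-singular values, to those of [2, Theorem 2.7] and to those of Section 2.3. No choice of subspaces or projections can bound the error by $C(r,d)\,o(\sqrt N)$ times these tails.

### 3.3. Polynomial-Time Truncation

We use the following standard consequence of the PCP theorem [3] and the reductions in [12].

*There are constants $\Delta\in\mathbb N$ and $\gamma>0$ for which this problem is NP-hard. Given a graph $\Gamma_0$ of maximum degree at most $\Delta$ and an integer $k_0$, distinguish the case that $\Gamma_0$ has a vertex cover of size at most $k_0$ from the case that every vertex cover has size greater than $(1+\gamma)k_0$.*

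*Proof of Theorem 1.2.* Set $\delta:=\gamma/(15\Delta)$.

**I.** Let $\Gamma_0$ have $n_0$ vertices and $e_0\ge1$ edges. We delete isolated vertices. We may assume $k_0\le n_0$ and $e_0\le\Delta k_0$, since otherwise the answer is immediate.

Replace each edge by a path with two new inner vertices. This raises the minimum size of a cover by exactly $e_0$ [13]. Indeed, a cover of $\Gamma_0$ extends by one inner vertex per path. Conversely, a cover of the new graph contains an inner vertex of each path. If it contains neither end point of the path, it contains both inner vertices, and one of them can be exchanged for the adjacent end point.

The new graph has $n:=n_0+2e_0\le4e_0$ vertices. Give the old vertices colour $1$, and give the two inner vertices of each path the colours $2$ and $3$. Let $\Gamma$ consist of three disjoint copies of this graph with cyclically shifted colours. It has $q:=9e_0$ edges. Each colour class has $n$ vertices, which we number $1,\dots,n$.

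Put $k:=k_0+e_0$. In the first case of the promise, $\Gamma$ has a cover with at most $k$ vertices of each colour. In the second case, every cover of $\Gamma$ has more than $3(k+\gamma k_0)$ vertices.

**II.** Let the $p$-th edge of $\Gamma$ join vertex $\mu$ of colour $i(p)$ to vertex $\nu$ of colour $j(p)$. Let $W_p$ have the entry $1$ in position $(\mu,\nu)$ and zeros elsewhere. Define $u$ by (3.1) with
$$
m=n+q,\qquad M:=m^{\lceil3/\varepsilon\rceil},
$$
and put $r:=m+k$ and $R:=\lfloor(1+\delta)r\rfloor$. The full coefficient array of $u$ is rational and can be written down in polynomial time. Since $r\le14e_0+k_0\le15\Delta k_0$, we have
$$
R-m\le k+\gamma k_0.\tag{3.5}
$$
In the first case, Lemma 3.1(i) gives $E_r(u)\le2m^2$.

**III.** In the second case we claim that $E_R(u)\ge M/(10n)$. Otherwise Lemma 3.1(ii) applies with a right-hand side smaller than $1/n$, because $M>2n$.

Let $\pi_j(\mu)\in[0,1]$ be the $\mu$-th diagonal entry of the orthogonal projection onto $Z_j$. It equals the maximum of $\alpha_\mu^2$ over the unit ball of $Z_j$. For each edge, in the notation of step II, we therefore have
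$$
\pi_{i(p)}(\mu)\,\pi_{j(p)}(\nu)<n^{-2}.
$$
So the sets $I_j:=\{\mu:\pi_j(\mu)\ge1/n\}$ together form an independent set of $\Gamma$. Moreover,
$$
\dim Z_j=\sum_\mu\pi_j(\mu)<\#I_j+1,
$$
and thus $\#I_j\ge\dim Z_j\ge m+n-R$. The complement of the independent set is a cover with at most $3(R-m)$ vertices. By (3.5), this contradicts step I.

**IV.** For $u/(2m^2)$, the two cases give $E_r\le1$ and $E_R\ge\sqrt N/(20m^3)$, respectively. Since $m\ge13$, both $20m^3$ and $r\le2m$ are at most $m^6\le N^\varepsilon$. ∎

To obtain the consequence stated in the introduction, suppose an algorithm returns a rational $v\in\mathbf X_N$ of Tucker rank at most $(1+\delta)r$ with
$$
\|u-v\|_1\le Cr^CN^\theta E_r(u),\qquad\theta<1/2 .
$$
Choose $\varepsilon$ with $(C+1)\varepsilon<1/2-\theta$. Evaluating $\|u-v\|_1^2$ then separates the two cases for all sufficiently large graphs. The same argument applies to an error estimator, that is, an algorithm returning a number between $E_r(u)$ and $Cr^CN^\theta E_r(u)$.

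Theorem 1.2 also holds for hierarchical formats [9, Chapter 11] with a common rank bound at all nodes, including the leaves. Such a bound implies the same bound on the Tucker rank. In the other direction, the approximation in Lemma 3.1(i) depends on three variables only, so all its hierarchical ranks are bounded by its Tucker rank.

## 4. Larger Ranks and Two Variables

We now show that some restriction on the rank, as well as the assumption $d\ge3$, is needed in the lower bounds.

### 4.1. Frequency Bands

As in [4], additional rank can be spent on a better separable approximation of the weight in (2.1). We use a piecewise approximation.

**Proposition 4.1.** *Let $d\ge2$, $u\in\mathbf X_N$ and $r,K\in\mathbb N$. Then $Kd$ SVDs and one Galerkin projection yield $u_{r,K}$ of Tucker rank at most $Kr$ with*
$$
\|u-u_{r,K}\|_1\le\sqrt5\,d^{3/2}\kappa^{1/(2K)}\max_jE_r^j(u).
$$

*Proof.* Put $\rho:=\kappa^{1/K}$. Split $\{0,\dots,N\}$ into consecutive bands, possibly empty, with $\rho^{b-1}\le a_k\le\rho^b$ on band $b=1,\dots,K$. Set $\omega_b(y):=\max\{\rho^{b-1},y,\rho^{-b}y^2\}$. For $\rho^{b-1}\le a\le\rho^b$ and $y\ge1$,
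$$
\rho^{-1}\max\{a,y\}^2\le a\,\omega_b(y)\le\max\{a,y\}^2.\tag{4.1}
$$
With $b(k)$ the band of $k$, define
$$
\|w\|_{K,j}^2:=\sum_{\boldsymbol k}a_{k_j}\,\omega_{b(k_j)}(y_j(\boldsymbol k))\,w_{\boldsymbol k}^2\le\|w\|_1^2 .
$$
When $k_j$ is restricted to one band, this is a canonical tensor norm whose first factor carries the norm of $V$ from Section 2.3. Let $U_{j,b}$ be the span of the first $r$ left singular functions of the corresponding part of $u$. Put $U_j:=\bigoplus_bU_{j,b}$. Restriction to a band does not increase $\operatorname{rank}_j$, so
$$
\tau_j:=\|u-P_ju\|_{K,j}\le E_r^j(u).
$$

It suffices to find $v\in\mathbf U$ with $\|u-v\|_1^2\le5d^2\rho\sum_j\tau_j^2$. The norms, the projections and $\mathbf U$ all split over products of bands. We may thus assume that the coefficients of $u$ lie in one such product, with bands $b_1,\dots,b_d$, and that $U_j=U_{j,b_j}$.

Let $b:=\max_jb_j$, $J:=\{j:b_j=b\}$ and $L:=\rho^{b-1}$. On this product of bands, $A(\boldsymbol k):=\max_ia_{k_i}$ is attained in $J$. Define
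$$
\|w\|_*^2:=\sum_{\boldsymbol k}A(\boldsymbol k)^2w_{\boldsymbol k}^2,\qquad[w]_J^2:=\sum_{i\in J}[w]_i^2 .
$$
For $j\notin J$, the $Q_j$ are commuting orthogonal projections for $\|\cdot\|_*$. By (4.1), their product $Q$ satisfies
$$
\|u-Qu\|_*^2\le\sum_{j\notin J}\|u-P_ju\|_*^2\le\rho\sum_{j\notin J}\tau_j^2 .
$$

Expand $Qu$ in an $L^2$-orthonormal basis of $\bigotimes_{j\notin J}U_j$, and apply Lemma 2.1 in the variables $J$ to each coefficient. This gives $v\in\mathbf U$ with
$$
[Qu-v]_J^2\le5\sum_{j\in J}[Q(u-P_ju)]_J^2\le5\sum_{j\in J}[u-P_ju]_J^2 .
$$
Since $A\le\rho L$, we have $\|w\|_*^2\le\rho L[w]_J^2$. For $j\in J$ we also have $LA\le a_{k_j}\omega_b(y_j)$, and hence $L[w]_J^2\le d\|w\|_{K,j}^2$. It follows that
$$
\|Qu-v\|_*^2\le5d\rho\sum_{j\in J}\tau_j^2 .
$$
The functions $u-Qu$ and $Qu-v$ are orthogonal for $\|\cdot\|_*$. Adding the two estimates and using $\|\cdot\|_1^2\le d\|\cdot\|_*^2$ gives the claim. ∎

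At rank $2r$ the exponent is thus at most $1/4$. In Theorem 1.3 we have $R/r\to2$ as $s\to\infty$, so the rank ratio there is asymptotically the largest possible. The method runs in polynomial time as in Section 2.3. Hence $\delta<1$ in Theorem 1.2, unless P = NP.

### 4.2. The Case $d=2$

For $d=2$ we have $E_r=E_r^1=E_r^2$, so Theorem 1.3 has no analogue. Theorem 1.2 fails as well, unless P = NP, because two bands can be treated without doubling the rank.

**Proposition 4.2.** *Let $d=2$ and $r\geq 1$. Given a rational $u\in\mathbf X_N$, one can compute in polynomial time a function $v$ of rank at most $r$ with*
$$
\|u-v\|_1\le C\sqrt r\,\kappa^{1/4}E_r(u),
$$
*where $C$ is an absolute constant.*

The proof is given in Appendix A.

## 5. Conclusion

For the mixed-smoothness subspaces of [2], the regularity factors and the exponential dependence on $d$ disappear when the Galerkin projection is used. With subspaces of order $1/2$, the same projection is quasi-optimal on $\mathbf X_N$ with constant $O(d\sqrt N)$. For $d\ge3$, bounds in terms of the errors $E_r^j$ cannot have a smaller exponent. Unless P = NP, no polynomial-time truncation or error estimator can have one either.

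These are worst-case statements about functions with two widely separated scales. They do not conflict with the good behaviour observed for the examples in [2].

We have not determined the optimal exponent for $d=2$, or the largest admissible $\delta$ in Theorem 1.2. For hierarchical formats with $d\ge4$ we have proved only the lower bound, and we do not know whether it is attained.

## Appendix A. Proof of Proposition 4.2

We identify functions with their coefficient matrices. As in Section 2.3, we may assume $E_r(u)\ge2^{-p}$ with $p$ polynomial in the input length. We run the construction below for all powers of two $\tau$ between $2^{-p}$ and $2\|u\|_1$, and keep the best successful output. It suffices to analyze a run with $E_r(u)<\tau\le2E_r(u)$.

**I.** Take $K=2$ in (4.1), and let $w_1,w_2$ be the two row bands of a matrix $w$. Rounding the weights down, we obtain positive rational diagonal matrices $D_b,B_b$ with
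$$
\sum_{b=1}^2\|D_bw_bB_b\|_F^2\le\|w\|_1^2\le C_0\sqrt\kappa\sum_{b=1}^2\|D_bw_bB_b\|_F^2,\tag{A.1}
$$
where $C_0$ is absolute. Let $T_1:=\operatorname{diag}(1,\dots,N+1)$, $T_2:=I$ and
$$
S_b:=\tau^2B_b^{-2}-u_b^TD_b^2u_b+\eta T_b .
$$
Choose a rational $\eta>0$ such that $\eta T_b\le\tau^2B_b^{-2}$ for both $b$, $S_2$ is invertible, and $S_2^{-1}S_1$ has simple eigenvalues. The last two conditions exclude only the zeros of a polynomial in $\eta$ of degree $O(N^2)$. This polynomial is non-zero, since $S_2^{-1}S_1\to T_1$ as $\eta\to\infty$. So polynomially many trials suffice.

Let $v^*$ have rank at most $r$ and satisfy $\|u-v^*\|_1<\tau$. For $0\ne x\in\ker v^*$, (A.1) gives $|D_bu_bx|<\tau|B_b^{-1}x|$. Hence $S_1$ and $S_2$ are positive definite on a common subspace of dimension $k:=N+1-r$.

**II.** Suppose we know some such subspace $Z$. Let $\Pi_b$ be the orthogonal projection onto $B_b^{-1}Z$, and set $v_b:=u_bB_b(I-\Pi_b)B_b^{-1}$. The matrix $v$ with these row bands vanishes on $Z$, so its rank is at most $r$. The matrix
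$$
D_b(u_b-v_b)B_b=D_bu_bB_b\Pi_b
$$
has spectral norm at most $\sqrt2\tau$, since $S_b$ is positive on $Z$. It lies within Frobenius distance $\tau$ of $D_bv_b^*B_b\Pi_b$, which has rank at most $r$. Its squared Frobenius norm is therefore at most $(2r+1)\tau^2$. Now (A.1) gives the asserted bound.

**III.** We construct $Z$ from the classical normal form of a symmetric pencil. A related existence criterion for Hermitian forms is given in [11].

Eigenvectors of $S_2^{-1}S_1$ for distinct eigenvalues are orthogonal for both bilinear forms. Thus $\mathbb R^{N+1}$ splits into real invariant lines and planes that are mutually orthogonal for both forms.

On a plane belonging to a non-real eigenpair $(\lambda,z)$, write $x=\omega z+\bar\omega\bar z$. Then
$$
x^TS_1x=2\operatorname{Re}(\lambda\sigma),\qquad x^TS_2x=2\operatorname{Re}\sigma,\qquad\sigma:=\omega^2z^TS_2z .
$$
Since $S_2$ is invertible, $z^TS_2z\ne0$, so the two forms take every pair of real values. In particular, the plane contains a vector on which both equal $1$. Also, each form $\theta S_1+(1-\theta)S_2$ has exactly one positive direction there.

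Suppose there are $c$ planes. Each invariant line, spanned by $x$, gives an affine function $\theta\mapsto x^T(\theta S_1+(1-\theta)S_2)x$. By step I, at least $k-c$ of these functions are positive at every $\theta\in[0,1]$. Take one vector from each plane, and one from each line whose function is positive on all of $[0,1]$. Suppose $k'>0$ vectors are still missing.

The remaining non-empty positivity sets are intervals $[0,\alpha_i)$ and $(\beta_i,1]$, which cover $[0,1]$ at least $k'$ times. Sort the $\alpha_i$ decreasingly and the $\beta_i$ increasingly. Counting at $0$ shows that there are at least $k'$ intervals of the first kind. Counting at $\alpha_i$ gives $\beta_{k'+1-i}<\alpha_i$ for $i\le k'$.

This yields $k'$ disjoint pairs of affine functions whose maximum is positive on $[0,1]$. The two functions of a pair have slopes of opposite sign and are both positive at some point. Their convex combination with slope zero is therefore a positive constant. If its weights are $\vartheta$ and $1-\vartheta$ and the lines are spanned by $x$ and $x'$, then both forms are positive on $\sqrt\vartheta\,x+\sqrt{1-\vartheta}\,x'$. Altogether we obtain $k$ vectors that are positive and mutually orthogonal for both forms. They span $Z$.

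Each vector is obtained from at most two eigenvalues by field operations and a bounded number of square roots. Its entries are thus algebraic numbers of polynomial degree and bit size, computable in polynomial time. Rounding to polynomially many digits keeps both Gram matrices positive definite, so $Z$ and $v$ may be taken rational. ∎
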